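# Tensor Networks as Gaussian Processes: Exact Criterion and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior on the nodes of a tensor network induces a prior on functions, and it is natural to ask when this prior is close to a Gaussian Process. We answer the question for Gaussian nodes on every graph and for all bond dimensions. Delete each bond $e$ independently with probability $1/D_e$, where $D_e$ is its dimension, and let $U$ be the probability that the graph becomes disconnected. We prove that the distance between the response and the Gaussian Process with the same covariance lies between $cU$ and $CU$, with absolute constants. For a periodic matrix product state with $n$ nodes and bond dimension $D$, the exact order is $\min\{1,(n/D)^2\}$, which corrects and sharpens a theorem of Guo and Draper. On trees we also find the optimal dependence on the number $m$ of data points: the worst-case total variation distance has order $\min\{1,mU\}$. For independent entries with bounded fourth moments, we obtain the optimal rate $\sqrt U$.

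## 1. Introduction

Neal (1996) showed that a wide neural network with random weights behaves like a Gaussian Process (GP), and Lee et al. (2018) and Matthews et al. (2018) extended this to deep networks. The error at finite width is now well understood at fixed depth. Favaro et al. (2023) and Celli and Peccati (2025) obtained optimal rates by using the conditional Gaussianity of the output, and Agazzi et al. (2026) gave rates for tensor programs. When the depth also grows, the Gaussian limit can fail: products of random matrices have log-normal fluctuations governed by the sum of the inverse widths (Hanin and Nica, 2020).

Guo and Draper (2021) raised the same question for tensor networks. Their main theorem asserts that a periodic matrix product state (MPS) becomes a GP as its number of nodes tends to infinity. Wesel and Batselier (2025) studied GP limits of tensor train and CP models as the ranks grow. Wang, Liu and Yu (2026) proved GP limits, with bounds on moment corrections, for observables of a Haar-random MPS. For chains with two open legs, Li and Woodruff (2021) gave upper and lower bounds in total variation which do not match in general. Closest to our criterion, Camaño et al. (2026) showed that a Gaussian MPS of bond dimension $D$ has the same first four moments as a Gaussian tensor that is cut at each bond with probability $1/D$.

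In this paper we determine the order of the distance in distribution for every network. The graph, the bond dimensions and the feature maps are arbitrary, and our constants depend on none of them.

## 2. Preliminaries: Gaussian Processes and Bond Percolation

### 2.1 Distances to a Gaussian Process

We write $d_K$ and $d_{TV}$ for the Kolmogorov and total variation distances. For a random function $\psi$ and data points $x^{(1)},\dots,x^{(m)}$, put $\psi_m=(\psi(x^{(1)}),\dots,\psi(x^{(m)}))$. We compare two random functions by
$$d(\psi,g)=\sup d_K(b\cdot\psi_m,\ b\cdot g_m),$$
where the supremum runs over all $m$, all data points and all $b\in\mathbb R^m$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The norm of a tensor is the Euclidean norm of its entries.

### 2.2 Basis of Bond Percolation

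Let each edge of a finite connected graph be open or closed, independently and with arbitrary probabilities. A *cluster* is a connected component of the open subgraph. Let $N$ be the number of clusters, and put
$$U=\mathrm P(N\ge2),\qquad Z_q=\mathrm E\big[q^N\mathbf 1_{N\ge2}\big].$$
The moments of a tensor network will be controlled by $Z_q$. The following auxiliary estimate, proved in Appendix A, lets us pass from $Z_q$ to $U$.

**Lemma 1.** *For every $q\ge2$ there are $u_q>0$ and $C_q$, depending only on $q$, such that $U\le u_q$ implies $Z_q\le C_qU$.*

For $q=2$ and equal edge probabilities, Karger (2020) proved a comparison of this kind below a threshold that depends on the size of the graph; see also Cen et al. (2023).

## 3. Gaussian Limits of Tensor Networks

### 3.1 Tensor Networks on a Graph

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes. Parallel edges are allowed, but loops are not. Each edge $e$ carries a bond index $\alpha_e\in\{1,\dots,D_e\}$. Each node $v$ carries a tensor $A_v$, with one physical index $s_v$ of finite range and the bond indices of the edges at $v$. All entries of all nodes are independent, with mean $0$ and variance $1$. The network and its response are
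$$\Psi^{(s_v)_{v\in V}}=\prod_{e}D_e^{-1/2}\sum_{\alpha}\prod_{v}A_v^{s_v}\big((\alpha_e)_{e\ni v}\big),\qquad \psi(x)=\langle\Psi,\Phi(x)\rangle,$$
where $\Phi(x)=\bigotimes_v\phi_v(x)$ for arbitrary feature maps $\phi_v$. The model of Guo and Draper is the case where $G$ is a ring.

Independence gives $\mathrm E\langle\Psi,a\rangle\langle\Psi,b\rangle=\langle a,b\rangle$. Hence $\psi$ has mean zero and covariance function
$$K(x,x')=\prod_v\langle\phi_v(x),\phi_v(x')\rangle .$$
Let $g\sim\mathcal{GP}(0,K)$. For a tensor network, $N$, $U$ and $Z_q$ always refer to the percolation in which **the edge $e$ is closed with probability $1/D_e$**.

### 3.2 Tensor Networks with Gaussian Nodes

#### 3.2.1 Theory

**Theorem 1.** *Suppose that the entries are standard Gaussian. For every $x$ with $\Phi(x)\neq0$,*
$$cU\le d_K(\psi(x),g(x))\le d(\psi,g)\le CU .$$
*For any $m$ data points, $d_{TV}(\psi_m,g_m)\le Cm^2U$.*

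*In particular, along any sequence of networks whose covariance functions converge pointwise to $K_\infty\not\equiv0$, the response converges to $\mathcal{GP}(0,K_\infty)$ in finite dimensional distributions if and only if $U\to0$.*

The proof is in Appendix B.2. Given all nodes but one, the response is Gaussian with a random variance. The second and third moments of this variance are controlled by $Z_3$ and $Z_{15}$. Lemma 1 shows that rare events do not dominate these moments, however many nodes there are. The covariance matrix of the data may be singular.

#### 3.2.2 Discussion on the Infinite-Width MPS

A ring is disconnected exactly when at least two edges are closed. In Section 4 we deduce that
$$d(\psi,g)\asymp\min\Big\{1,\sum_{i<j}\frac1{D_iD_j}\Big\}.\tag{1}$$
With a common bond dimension $D$, the GP limit therefore holds if and only if $n/D\to0$. If $n\ge3$, sending a single bond dimension to infinity is not enough.

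Thus Theorem 2 of Guo and Draper (2021) is false as stated. Its proof treats the terms of the sum over $\alpha$ as independent, although they share factors.

Rescaling does not repair the statement. Fix $D$, take unit feature vectors, and contract them into the nodes to obtain $n$ independent Gaussian matrices. Their norms are independent of their directions. Hence $\log|\psi(x)|$ is a sum of $n$ nondegenerate i.i.d. variables plus an independent term. It follows that $\mathrm P(1\le b_n|\psi(x)|\le2)\to0$ for every sequence $b_n>0$, so there is no nondegenerate centered Gaussian limit.

### 3.3 Tree Tensor Networks on Large Data Sets

For trees, which include the open MPS, we can determine how many data points the GP approximation supports. Call a data set a *$p\times q$ grid* if its $m=pq$ feature tensors are obtained by choosing among $p$ orthonormal vectors at one node and among $q$ orthonormal vectors at another, with fixed unit vectors at the remaining nodes.

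**Theorem 2.** *Suppose that $G$ is a tree and the entries are standard Gaussian. For any $m$ data points,*
$$d_{TV}(\psi_m,g_m)\le C\min\{1,mU\}.$$
*For every grid, $d_{TV}(\psi_m,g_m)\ge c\min\{1,mU\}$.*

The proof is in Appendix C. When $m^2U$ is large, the conditional law of the response given all nodes but one can be far from the law of $g_m$. The proof uses cumulants to capture the cancellation that occurs on averaging.

As a special case, take a product of independent Gaussian matrices with outer dimensions $p,q$ and inner dimensions $D_i$, normalized to have entries of variance one. Its total variation distance from a standard Gaussian matrix is
$$\asymp\min\Big\{1,\ pq\sum_i D_i^{-1}\Big\}.$$
Li and Woodruff (2021) proved the upper bound $C\sum_i\sqrt{pq/D_i}$. Their converse applies to a fixed number of factors and requires some $D_i\lesssim\max\{p,q\}^{1/2}\min\{p,q\}^{3/2}$. Theorem 2 closes this gap, uniformly in the number of factors.

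### 3.4 Tensor Networks with General Priors

**Theorem 3.** *Suppose that all entries have fourth moment at most $\mu$. They need not be identically distributed. Then $d(\psi,g)\le C_\mu\sqrt U$, where $C_\mu$ depends only on $\mu$.*

The proof is in Appendix B.3. By the Cramér–Wold theorem, $U\to0$ is sufficient for the GP limit under all these priors.

The exponent $1/2$ is optimal. Two nodes with random signs as entries, physical dimension one and a bond of dimension $D$ give a normalized sum of $D$ signs. This has atoms of order $D^{-1/2}=\sqrt U$. There is no lower bound valid for every prior, since a random sign times a Gaussian variable is Gaussian.

## 4. Examples

For a common bond dimension $D$, Theorem 1 gives the following orders.

| Network | Order of $d(\psi,g)$ | GP limit if and only if |
|---|---|---|
| Open MPS, or any tree | $\min\{1,n/D\}$ | $D/n\to\infty$ |
| Periodic MPS | $\min\{1,n^2/D^2\}$ | $D/n\to\infty$ |
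| Square torus of side at least $4$ | $\min\{1,n/D^4\}$ | $D/n^{1/4}\to\infty$ |

For a tree, $U=1-\prod_e(1-1/D_e)\asymp\min\{1,\sum_e1/D_e\}$.

For a ring, let $F$ be the number of closed edges and $Y=\binom F2$. Let $e_k=\mathrm E\binom Fk$, the $k$th elementary symmetric function of the numbers $1/D_i$. Then $U=\mathrm P(Y>0)\le e_2$. Maclaurin's inequalities give
$$\mathrm EY^2=e_2+6e_3+6e_4\le e_2+6e_2^{3/2}+6e_2^2 .$$
Hence $U\ge e_2^2/\mathrm EY^2\ge\min\{1,e_2\}/13$, which proves (1).

For the torus, every cut contains a cycle of the dual graph, so $U\le n\sum_{l\ge4}(4/D)^l$. This gives the upper bound for $D\ge8$, and the bound is trivial for $D<8$. Conversely, there are at least $n/5$ pairwise nonadjacent nodes, and they are isolated independently with probability $D^{-4}$ each.

On well connected graphs, increasing the number of nodes does produce a GP at fixed $D$. On hypercubes of growing dimension this happens exactly when $D\ge3$, by the connectivity threshold of Burtin and of Erdős and Spencer (1979).

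## 5. Conclusion

The distance between a Gaussian tensor network and its GP is, up to absolute constants, the probability that deleting bonds at random disconnects the graph. The same probability controls non-Gaussian priors. On trees, its inverse is the number of data points at which the approximation can break down. For graphs with cycles we have not determined the optimal dependence on $m$, and we do not know whether $m^2$ in Theorem 1 can always be replaced by $m$.

## A. The Number of Clusters in Bond Percolation

Write $A\leftrightarrow B$ if an open path joins the vertex sets $A$ and $B$. Let $\mathcal C_A$ be the set of open edges reachable from $A$. We use the inequalities of van den Berg, Häggström and Kahn (2006, Theorem 1.5, applied after identifying each set to a point). Conditionally on $A\nleftrightarrow B$:

- two increasing functions of $\mathcal C_A$ are positively correlated;
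- an increasing function of $\mathcal C_A$ and an increasing function of $\mathcal C_B$ are negatively correlated.

The next lemma is a slight extension of Lemma 2 of Kozma and Nitzan (2024), and we follow their argument.

**Lemma 2.** *Let $R\ne\emptyset$ and $S$ be disjoint vertex sets, and let $X\subseteq S$. For $t\in X$ let $S_t\supseteq R\cup(X\setminus\{t\})$. If the conditioning events have positive probability, then for every vertex $v$,*
$$\sum_{t\in X}\mathrm P(v\leftrightarrow t\mid t\nleftrightarrow S_t)\le\mathrm P(v\leftrightarrow S\mid S\nleftrightarrow R).$$

**Proof.** By continuity, assume that no edge is surely open. Put $S_t^0=R\cup(X\setminus\{t\})$ and $\mathcal S=\bigcap_{t\in X}\{t\nleftrightarrow S_t^0\}$. Given $t\nleftrightarrow S_t^0$, the event $t\nleftrightarrow S_t$ is decreasing in $\mathcal C_t$, and $\mathcal S$ is decreasing in $\mathcal C_{S^0_t}$. Hence
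$$\mathrm P(v\leftrightarrow t\mid t\nleftrightarrow S_t)\le \mathrm P(v\leftrightarrow t\mid t\nleftrightarrow S^0_t)\le\mathrm P(v\leftrightarrow t\mid\mathcal S).$$
The right sides sum to $\mathrm P(v\leftrightarrow X\mid \mathcal S)$. Given $X\nleftrightarrow R$, the event $\mathcal S$ is decreasing in $\mathcal C_X$, and $S\nleftrightarrow R$ is decreasing in $\mathcal C_R$. Hence
$$\mathrm P(v\leftrightarrow X\mid\mathcal S)\le\mathrm P(v\leftrightarrow X\mid X\nleftrightarrow R)\le\mathrm P(v\leftrightarrow X\mid S\nleftrightarrow R).$$
Since $X\subseteq S$, the lemma follows. ∎

**Lemma 3.** *If $\mathrm EN\le2$, then $\mathrm P(N>j)\le C^jj^{-j/10}$ for all $j\ge1$.*

**Proof.** Contract the surely open edges and split the others into parallel edges, so that each edge is open with probability at most $1/2$ and the law of $N$ is unchanged.

We reveal edges one at a time. Write $\hat{\mathrm P}$ for the current conditional law, which is again a percolation law. Revealing one edge at most doubles the conditional expectation of a nonnegative decreasing function.

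The plan is to record the vertices that are in danger of being cut off. Step 2 shows that few vertices are recorded, and Step 3 shows that few of these lie in distinct clusters.

*Step 1: the exploration.* Let $L$ exceed a large absolute constant, put $L_\ell=2^\ell L$, and choose $h\ge1$ with $L_h\ge|V|$. We maintain sets $T_0\subseteq\dots\subseteq T_h=V$. Initially $T_\ell=\{t_0\}$ for $\ell<h$, where $t_0$ is any vertex.

An *update* treats the levels $\ell=0,\dots,h-1$ in turn. As long as $\max_v\hat{\mathrm P}(v\nleftrightarrow T_\ell)\ge1/L_\ell$, it adds a maximizer to $T_\ell,\dots,T_{h-1}$. Let $B_\ell$ count the additions made so far at level $\ell$. List $T_0$ as $t_0,t_1,\dots$ in order of addition. We update at the start and after each revealed edge.

The first *leader* is $t_0$. Each step reveals an edge $e=\{x,v\}$ such that $x$ is joined to the current leader by revealed open edges. When no such edge remains, the cluster is finished, and the next leader is the first $t_i$ outside the finished clusters. It exists if any vertex remains, since otherwise that vertex would have $\hat{\mathrm P}(v\nleftrightarrow T_0)=1$. Thus there are $N$ leaders.

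At a given step, let $\theta\le1/2$ be the probability that $e$ is open, and let $\mathrm P^\circ$ be $\hat{\mathrm P}$ conditioned on $e$ being closed. For every vertex $w$ and every level,
$$\mathrm P^\circ(w\nleftrightarrow T_\ell)\le2/L_\ell.\tag{2}$$

*Step 2: the sets stay small.* We claim that
$$\mathrm P(\text{some }B_\ell\text{ ever exceeds }3L_\ell)\le Ce^{-L^{9/10}}.\tag{3}$$
Let $\tau$ be the first step whose update causes such an excess, or the last step if there is none. Sums over steps run up to $\tau$.

Put
$$Y_\ell=\hat{\mathrm E}[\text{number of clusters disjoint from }T_\ell]+B_\ell/L_\ell .$$
Before the first update $Y_\ell\le1$. Adding $w$ to $T_\ell$ lowers the first term by $\hat{\mathrm P}(w\nleftrightarrow T_\ell)$, so updates do not increase $Y_\ell$. In particular, the initial update causes no excess. Until the update at step $\tau$, we have $|T_{\ell+1}|\le12L_\ell$.

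Revealing $e$ changes $Y_\ell$ by $(\theta-\mathbf 1_{e\text{ open}})\delta_\ell$, where $\delta_\ell=\mathrm P^\circ(v\nleftrightarrow T_\ell)$. For $\lambda>0$, this increment has moment generating function at most $\exp(\lambda^2\theta\delta_\ell^2/2)$. Take $\lambda_\ell=L_\ell^{9/10}$ and apply Markov's inequality to the resulting exponential supermartingale. With probability at least $1-e^{-\lambda_\ell}$,
$$Y_\ell(\tau)\le2+\tfrac12\lambda_\ell\sum\theta\delta_\ell^2.\tag{4}$$

To bound the sum, fix $\ell<h$ and put
$$d_\ell=\delta_\ell-\delta_{\ell+1}=\mathrm P^\circ(v\nleftrightarrow T_\ell,\ v\leftrightarrow T_{\ell+1}).$$
We use random isolation, as in Valiant and Vazirani (1986). Let $J=\lceil\log_2(12L_\ell)\rceil+1$. Independently of the exploration, choose $i$ uniformly in $\{1,\dots,J\}$ and mark each vertex independently with probability $2^{-i}$. A set of size $k\in[1,12L_\ell]$ contains exactly one marked vertex with probability at least $1/(8J)$, as one sees from the value of $i$ with $1/4<k2^{-i}\le1/2$.

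Attach to every vertex $t$ a new vertex $t^*$, by an edge that is closed with probability $1/L_\ell$ and is never revealed. Fix the marks. Let $X$ be the marked part of $T_{\ell+1}$, let $X^*=\{t^*:t\in X\}$, and put
$$M=\hat{\mathrm P}(X^*\nleftrightarrow T_\ell),\qquad \alpha=\mathrm P^\circ(v\leftrightarrow X^*\mid X^*\nleftrightarrow T_\ell).$$
Updates do not increase $M$. Since $x\leftrightarrow T_\ell$, the value of $M$ with $e$ open is $1-\alpha$ times its value with $e$ closed. Moreover,
$$\big(1-\theta+\theta\sqrt{1-\alpha}\big)^2=1-\theta\alpha-\theta(1-\theta)\big(1-\sqrt{1-\alpha}\big)^2\le(1-\theta\alpha)e^{-\theta\alpha^2/8}.$$
Thus $\sqrt M\exp(\sum\theta\alpha^2/16)$ is a supermartingale. Just before the update at step $\tau$ we have $M\ge L_\ell^{-12L_\ell}$, since closing the new edges at $X$ suffices for the separation. Therefore
$$\mathrm E\exp\Big(\sum\theta\alpha^2/16\Big)\le L_\ell^{6L_\ell}.\tag{5}$$

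By Lemma 2,
$$\alpha\ge\sum_{t\in X}\mathrm P^\circ\big(v\leftrightarrow t^*\mid t^*\nleftrightarrow T_\ell\cup (X^*\setminus\{t^*\})\big).$$
By (2), each conditioning event has probability at most $3/L_\ell$. Each new edge is open with probability at least $1/2$. Hence
$$\alpha\ge\frac{L_\ell}6\,\mathrm P^\circ(\text{the cluster of }v\text{ misses }T_\ell\text{ and contains exactly one vertex of }X).$$
The average of $\alpha$ over the marks is therefore at least $L_\ell d_\ell/(48J)$. Average (5) over the marks and apply the inequalities of Jensen and Markov. With probability at least $1-e^{-L_\ell}$,
$$\sum\theta d_\ell^2\le C(\log L_\ell)^3/L_\ell.\tag{6}$$

Suppose that (4) and (6) hold at all levels. Since $\delta_h=0$, we have $\delta_\ell=\sum_{k\ge\ell}d_k$, and Minkowski's inequality gives $\sum\theta\delta_\ell^2\le C(\log L_\ell)^3/L_\ell$. For large $L$, (4) then gives $Y_\ell(\tau)\le3$, so no excess occurs. Summing the failure probabilities over $\ell$ proves (3).

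*Step 3: few recorded vertices are leaders.* For $1\le i\le3L$, at the moment when $t_i$ is added,
$$\hat{\mathrm P}(t_i\nleftrightarrow\{t_0,\dots,t_{i-1}\})\le6/i.\tag{7}$$
In the initial update this holds because these probabilities are nonincreasing in $i$ and sum to at most $1$. In later updates they are at most $2/L$.

Fix $I\subseteq\{0,\dots,\lfloor3L\rfloor\}$ with $0\in I$ and $|I|=j+1$. For $i\in I$, let $S_i$ consist of the vertices $t_k$ added so far with $k<i$ or $k\in I\setminus\{i\}$. Put $y_i=\hat{\mathrm P}(t_i\nleftrightarrow S_i)$ once $t_i$ has been added, and $y_i=6/i$ before that. We claim that
$$\Gamma=\prod_{i\in I}y_i^{1/4}$$
is a supermartingale as long as the current leader $t_a$ has $a\in I$.

By (7), updates do not increase $\Gamma$, and once $\Gamma$ vanishes it stays zero. Consider a step with $\Gamma>0$. Opening $e$ instead of closing it multiplies $y_i$ by $1-\alpha_i$, where
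$$\alpha_a=\mathrm P^\circ(v\leftrightarrow S_a\mid t_a\nleftrightarrow S_a),\qquad \alpha_i=\mathrm P^\circ(v\leftrightarrow t_i\mid t_i\nleftrightarrow S_i)\quad(i\ne a),$$
and $\alpha_i=0$ if $t_i$ has not been added. Lemma 2 with $R=\{t_a\}$ gives $\sum_{i\ne a}\alpha_i\le\alpha_a$.

Let $f(s)=\prod_i(1-s\alpha_i)^{1/4}$ and $\beta_i=\alpha_i/(1-s\alpha_i)$. For $0\le s<1$ we have $\sum_{i\neq a}\beta_i\le\beta_a$, so
$$\frac{f''}{f}=\frac1{16}\Big(\sum_i\beta_i\Big)^2-\frac14\sum_i\beta_i^2\le0 .$$
Hence $(1-\theta)f(0)+\theta f(1)\le f(\theta)$, which is the claim.

If the first $j+1$ leaders have index set $I$, then $\Gamma=1$ when the last of them is chosen. By optional stopping, this event has probability at most $\prod_{i\in I\setminus\{0\}}(6/i)^{1/4}$. Summing over $I$ and using (3), we obtain
$$\mathrm P(N>j)\le\frac{(CL^{3/4})^j}{j!}+Ce^{-L^{9/10}} .$$
Take $L=j^{6/5}$ for large $j$, and enlarge $C$ to cover small $j$. ∎

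**Proof of Lemma 1.** Suppose that $\mathrm EN>2$. Multiply all closing probabilities by a common factor less than one, chosen so that $\mathrm EN=2$. This does not increase $U$. In the new model, Lemma 3 gives $U\ge1/\mathrm E(N-1)^2\ge c$.

Consequently $U<c$ implies $\mathrm EN\le2$, and then Lemma 3 and the Cauchy–Schwarz inequality give $Z_q\le C_q\sqrt U$. So there is $u_q>0$ such that $U\le u_q$ implies $Z_q<1$, for every percolation law on a connected graph.

Now let $U\le u_q$ and split the edges as above. Reveal them in a fixed order, and let $\hat Z_q$ and $\hat U$ be the conditional versions of $Z_q$ and $U$. Both are martingales. Stop when $\hat Z_q\ge1$ or when all edges are revealed. At that time either $\hat Z_q=0$, or $1\le\hat Z_q\le2$ and $\hat U>u_q$. In both cases $\hat Z_q\le2\hat U/u_q$. Taking expectations gives $Z_q\le2U/u_q$. ∎

## B. Tensor Networks on General Graphs

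### B.1 Moments

We use the replica expansion for random tensor networks (see Hayden et al., 2016) and the expansion of Fortuin and Kasteleyn (1972). For Gaussian entries, Wick's formula gives
$$\mathrm E\prod_{l=1}^{2k}\langle\Psi,b_l\rangle=\sum_\sigma w(\sigma)B_\sigma(b_1,\dots,b_{2k}),\qquad w(\sigma)=\prod_{e=\{u,v\}}D_e^{\,\mathrm{loops}(\sigma_u,\sigma_v)-k}.\tag{8}$$
Here $\sigma$ assigns a pairing $\sigma_v$ of $\{1,\dots,2k\}$ to each node, and $\mathrm{loops}$ counts the components of the union of two pairings. The form $B_\sigma$ contracts the physical indices at $v$ according to $\sigma_v$.

An edge contributes $1$ to $w(\sigma)$ if its two pairings agree. Otherwise it contributes at most $1/D_e$, with equality when $k=2$. Write this bound as $D_e^{-1}+(1-D_e^{-1})\mathbf 1_{\sigma_u=\sigma_v}$ and expand the product over edges. We obtain
$$\sum_\sigma w(\sigma)\le\mathrm E\big[((2k-1)!!)^N\big],\quad\text{with equality for }k=2.\tag{9}$$

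We also use the *contraction bound*: a full contraction of tensors, in which no tensor is contracted with itself, has modulus at most the product of their norms. To prove it, contract two tensors along all their common indices, apply the Cauchy–Schwarz inequality, and repeat. In particular, $|B_\sigma(b_1,\dots,b_{2k})|\le\prod_l\|b_l\|$.

Fix a root node $r$. Write $\langle\Psi,a\rangle=\sum_jc_j(a)A_r(j)$, where $j$ runs over the entries of $A_r$ and the coefficients depend on the other nodes. Put $W_a=\sum_jc_j(a)^2$, so that $\mathrm EW_a=\|a\|^2$.

**Lemma 4.** *If all fourth moments are at most $\mu$, where $\mu\ge3$, and $\|a\|=1$, then*
$$\operatorname{Var}W_a\le Z_{\mu+4},\qquad \mathrm E\sum_jc_j(a)^4\le Z_{\mu+4}.$$

**Proof.** The expectation of a product of four entries of one node is the sum of the three pairing terms and a fourth term, which we label $*$. The latter vanishes unless the four entries coincide, and has modulus at most $\mu+1$.

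Expand $\mathrm E\langle\Psi,a\rangle^4$ over the assignments of these four labels to the nodes. The three constant pairing assignments contribute $1$ each. Any assignment contributes in modulus at most
$$(\mu+1)^{\#\{v:\sigma_v=*\}}\prod_{e=\{u,v\}}\Big(D_e^{-1}+(1-D_e^{-1})\mathbf 1_{\sigma_u=\sigma_v\ne*}\Big).$$
Indeed, this expression bounds the normalized sum over bond indices. The sum over physical indices is at most $1$: replace the entries of $a$ by their moduli, relax each $*$ to a pairing, and use the contraction bound.

Summed over all assignments, these bounds give the expectation of a product over clusters. The factor is $\mu+4$ for a singleton and $3$ for any other cluster. Since $n\ge2$, it follows that
$$|\mathrm E\langle\Psi,a\rangle^4-3|\le Z_{\mu+4}.$$
The coefficients $c_j$ do not depend on $A_r$, so we may change its law. If $A_r$ is Gaussian, the fourth moment equals $3\mathrm EW_a^2$. If $A_r$ consists of random signs, it equals $3\mathrm EW_a^2-2\mathrm E\sum_jc_j^4$. Both claims follow. ∎

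### B.2 Proof of Theorem 1

*Upper bounds.* We may assume $U\le u_7$. Let $a_1,\dots,a_m$ be an orthonormal basis of the span of the feature tensors, decreasing $m$ if necessary. Put $X=(\langle\Psi,a_i\rangle)_{i\le m}$ and $\gamma=\mathcal N(0,I_m)$. One linear map sends $X$ to $\psi_m$ and $\gamma$ to the law of $g_m$, so it suffices to bound $d_{TV}(X,\gamma)$.

Given the nodes other than $r$, the vector $X$ has law $\mathcal N(0,I+\Delta)$, where $\mathrm E\Delta=0$. Polarization and Lemmas 4 and 1 give $\mathrm E\Delta_{ij}^2\le CU$.

As in Favaro et al. (2023) and Celli and Peccati (2025), the first-order term in $\Delta$ averages out. If $\|\Delta\|_{\rm op}<1$, the density $\rho_\Delta$ of $\mathcal N(0,I+\Delta)$ with respect to $\gamma$ satisfies
$$\|\rho_\Delta\|_{L^2(\gamma)}^2=\det(I-\Delta^2)^{-1/2}.\tag{10}$$
Its projection on the polynomials of degree at most two is $1+H_1$, where $H_1(y)=(y^T\Delta y-\operatorname{tr}\Delta)/2$ has squared norm $\|\Delta\|^2/2$. For $\|\Delta\|\le1/2$ we get
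$$\|\rho_\Delta-1-H_1\|_{L^2(\gamma)}^2\le(1-\|\Delta\|^2)^{-1/2}-1-\tfrac12\|\Delta\|^2\le\|\Delta\|^4 .$$
For $\|\Delta\|>1/2$, the signed measure $\mathcal N(0,I+\Delta)-(1+H_1)\gamma$ has variation norm at most $2+\|\Delta\|\le10\|\Delta\|^2$. Averaging over $\Delta$ removes $H_1$, so
$$d_{TV}(X,\gamma)\le5\,\mathrm E\|\Delta\|^2\le Cm^2U.$$
The case $m=1$, applied to an arbitrary unit tensor $a_1$, gives $d(\psi,g)\le CU$.

*Lower bound.* Normalize each $\phi_v(x)$ to be a unit vector, and put $W=W_{\Phi(x)}$. Then $\psi(x)$ is distributed as $\sqrt W$ times an independent standard Gaussian. All forms $B_\sigma$ equal $1$ at $\Phi(x)$, so (8) and (9) give
$$\mathrm EW^2=\mathrm E\,3^{N-1}\ge1+2U,\qquad \mathrm EW^3\le\mathrm E\,15^{N-1}\le1+Z_{15}.$$
Let $f(w)=(1+w)^{-1/2}$ and
$$\eta=\mathrm Ee^{-\psi(x)^2/2}-2^{-1/2}=\mathrm Ef(W)-f(1).$$
The number $\eta$ does not depend on the root. Integration by parts gives $\eta\le2d_K(\psi(x),g(x))$.

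For $w\ge0$ we have $f(w)-f(1)-f'(1)(w-1)\ge c(w-1)^2/(1+w)$, because the ratio of the two expressions extends to a positive continuous function on $[0,\infty]$. If $U\le u_{15}$, the Cauchy–Schwarz inequality and Lemma 1 give
$$\eta\ge c\,\frac{(\operatorname{Var}W)^2}{\mathrm E[(W-1)^2(1+W)]}=c\,\frac{(\operatorname{Var}W)^2}{\mathrm EW^3-\mathrm EW^2}\ge c\,\frac{U^2}{Z_{15}}\ge cU .$$

Suppose now that $U>u_{15}$. Double one bond dimension $D_e$, and take an endpoint of $e$ as the root. Splitting the range of $\alpha_e$ in half shows that the new $W$ is the average of two variables, each distributed as the old $W$. Since $f$ is convex, $\eta$ does not increase.

The probability $U$ is affine and nondecreasing in $1/D_e$, so it falls by a factor of at most two. Doubling the bonds in turn drives $U$ to zero, and we therefore meet a network with $u_{15}/2\le U\le u_{15}$. Hence the original network has $\eta\ge cu_{15}/2$, and $\eta\ge cU$ follows from $U\le1$.

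The last assertion of the theorem follows from the two bounds, because weak convergence to a nondegenerate Gaussian implies convergence in $d_K$. ∎

### B.3 Proof of Theorem 3

We may assume $\mu\ge3$ and $U\le u_{\mu+4}$. Let $\|a\|=1$ and condition on all nodes but the root. If $W_a\ge1/2$, the Berry–Esseen theorem bounds the conditional Kolmogorov distance between $\langle\Psi,a\rangle$ and $\mathcal N(0,1)$ by
$$C_\mu\sum_j|c_j|^3+C|W_a-1|.$$
If $W_a<1/2$, the same bound is trivial. The Cauchy–Schwarz inequality gives $\mathrm E\sum_j|c_j|^3\le(\mathrm E\sum_jc_j^4)^{1/2}$. By Lemmas 4 and 1, the expectation of the bound is at most $C_\mu\sqrt U$. ∎

## C. Tree Tensor Networks: Proof of Theorem 2

Keep the notation $a_i,X,\Delta,\gamma,W$ of Appendix B.2. Put $u=\sum_e1/D_e$ and $\varepsilon=mu$, so that $\min\{1,\varepsilon\}\asymp\min\{1,mU\}$. In Steps 1–3 we assume that $\varepsilon$ is below a small absolute constant, and we put $M=4m$.

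*Step 1: cumulants.* For $z\in\mathbb C^m$ put $a(z)=\sum_iz_ia_i$. The $k$th moment of $z^T(I+\Delta)z$ is the sum in (8) with every $b_l=a(z)$ and with $\sigma_r$ fixed to $\{1,2\},\{3,4\},\dots$.

Call $\sigma$ *connected* if the union of its pairings connects $\{1,\dots,2k\}$. Both $w(\sigma)$ and $B_\sigma$ factor over components. The $k$th cumulant is therefore
$$\kappa_k(z)=\sum_{\sigma\text{ connected}}w(\sigma)B_\sigma(a(z),\dots,a(z)).$$
In the same way, $w_k=\sum_{\sigma\text{ connected}}w(\sigma)\ge0$ is the $k$th cumulant of $W$.

Regard $\kappa_k$ as the diagonal of a $2k$-linear form on $\mathbb C^m$. This form has two properties:

1. Its modulus on unit vectors is at most $w_k$.
2. Its coefficient tensor has norm at most $w_km^{k/2}$.

Both follow from the contraction bound. For the second, note that $\sum_{i_1,\dots,i_{2k}}B_\sigma(a_{i_1},\dots,a_{i_{2k}})^2$ is a contraction of $2k$ copies of $\sum_ia_i\otimes a_i$. This tensor has norm $\sqrt m$, and no copy is contracted with itself.

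Contracting the tree from the leaves shows that $W$ is a product of independent variables $\chi^2_{D_e}/D_e$. Thus
$$\mathrm EW^l=\prod_e\prod_{i=0}^{l-1}(1+2i/D_e)\le e^{l^2u}.$$
For $2\le k\le1/u$, choose a multiple $l=jk$ in $[1/(2u),1/u]$. All cumulants are nonnegative, so keeping only the partitions into blocks of size $k$ gives
$$\frac{l!}{j!}\Big(\frac{w_k}{k!}\Big)^j\le\mathrm EW^l\le e^l .$$
Using $l!\ge(l/e)^l$ and $j!\le l^j$, we conclude that
$$w_k\le k!\,(Cu)^{k-1}\qquad(2\le k\le1/u).\tag{11}$$

For a real unit vector $z$ and $t=\sqrt{M/u}$, the moment–cumulant formula and (11) give
$$\mathrm E(z^T\Delta z)^M\le M!\,t^{-M}\exp\Big(\sum_{k=2}^M\frac{w_kt^k}{k!}\Big)\le(C\varepsilon)^{2m}.$$
The unit sphere has a $1/4$-net with at most $9^m$ points. Hence
$$\mathrm E\|\Delta\|_{\rm op}^M\le(C\varepsilon)^{2m}.\tag{12}$$

*Step 2: truncating the density.* Let $\nu$ be the standard complex Gaussian measure on $\mathbb C^m$. Let $\mathcal H$ send each monomial $z^\beta$ to the Hermite polynomial $\mathrm{He}_\beta$. This is the classical Segal–Bargmann isometry from the holomorphic polynomials in $L^2(\nu)$ into $L^2(\gamma)$.

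Put $H_k=\mathcal H[(z^T\Delta z/2)^k/k!]$. If $\|\Delta\|_{\rm op}<1$, the generating function of the Hermite polynomials gives $\rho_\Delta=\sum_kH_k$. Applying (10) to $\Delta/(2\|\Delta\|_{\rm op})$ shows that, for every $\Delta$,
$$\|H_k\|_{L^2(\gamma)}\le2^m(2\|\Delta\|_{\rm op})^k.$$
Consequently, in variation norm,
$$\Big\|\mathcal N(0,I+\Delta)-\sum_{k<M}H_k\,\gamma\Big\|\le2^{m+2}(4\|\Delta\|_{\rm op})^M .$$
If $4\|\Delta\|_{\rm op}\le1$, this follows by summing the tail of the series. Otherwise it follows by bounding each term separately.

Put $F_k=\kappa_k/(2^kk!)$ and $F=\sum_{k=2}^MF_k$. Let $\Pi$ truncate a power series to degrees below $2M$. By the definition of cumulants, $\sum_{k<M}\mathrm EH_k=\mathcal H[\Pi e^F]$. Averaging the last display and using (12), we get
$$\big\|\operatorname{law}(X)-\mathcal H[\Pi e^F]\,\gamma\big\|\le C\varepsilon^2.\tag{13}$$

*Step 3: the truncated density.* Let $2\le k\le M$. A form of degree $2k$ has $L^2(\nu)$ norm at most $\sqrt{(2k)!}$ times the norm of its coefficient tensor. Also $\int|z|^{4k}d\nu\le(m+2k)^{2k}\le(9m)^{2k}$. Properties 1 and 2 and (11) give
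$$\|F_k\|_{L^2(\nu)}\le(Cu)^{k-1}\min\{(2k)^km^{k/2},\,(9m)^k\}\le(C\varepsilon)^{k-1}.$$
For the last inequality, note that the minimum is at most $9^kk^2m^{k-1}$. This follows from its first term when $k^2\le m$, and from its second term otherwise. Since $\|\nabla F\|^2_{L^2(\nu)}=\sum_k2k\|F_k\|^2_{L^2(\nu)}$, we obtain
$$\|\nabla F\|_{L^2(\nu)}\le C\varepsilon,\qquad\|F-F_2\|_{L^2(\nu)}\le C\varepsilon^2 .$$

Let $\nu'$ be $\nu$ conditioned on the ball $|z|^2\le18m$, which has $\nu$-measure at least $1/2$. By Property 1, the Hessian of $F$ on this ball has operator norm at most
$$\sum_{k\ge2}(2k)^2(Cu)^{k-1}(18m)^{k-1}\le C\varepsilon.$$

A Gaussian measure conditioned on a convex set is a $1$-Lipschitz image of that Gaussian measure (Caffarelli, 2000). So $\nu'$ inherits the Gaussian inequality (Pisier, 1986)
$$\Big\|f-\int f\,d\nu'\Big\|_{L^p(\nu')}\le C\sqrt p\,\|\nabla f\|_{L^p(\nu')}\qquad(p\ge2).$$
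Applied to $|\nabla F|$, it gives $\|\nabla F\|_{L^p(\nu')}\le C\sqrt p\,\varepsilon$. The measure $\nu'$ is invariant under multiplication by a phase, so $F$ has mean zero. A second application gives $\|F\|_{L^p(\nu')}\le Cp\varepsilon$. Hence
$$\|e^F-1-F_2\|_{L^2(\nu')}\le C\varepsilon^2+\sum_{j\ge2}\frac{(Cj\varepsilon)^j}{j!}\le C\varepsilon^2.$$

To return to $\nu$, let $P$ be a homogeneous polynomial of degree $d<2M$. Under the probability measure proportional to $|P|^2d\nu$, the variable $|z|^2$ has mean $m+d\le9m$. The ball therefore carries at least half of $\int|P|^2d\nu$. Different degrees are orthogonal under both $\nu$ and $\nu'$, so $\|\Pi f\|_{L^2(\nu)}^2\le2\|f\|^2_{L^2(\nu')}$ for every entire function $f$. Together with (13), this gives
$$\big\|\operatorname{law}(X)-(1+\mathcal H[F_2])\gamma\big\|\le C\varepsilon^2.\tag{14}$$
Since $\|F_2\|_{L^2(\nu)}\le C\varepsilon$, we have $d_{TV}(X,\gamma)\le C\varepsilon$. This proves the upper bound, which is trivial when $\varepsilon$ is not small.

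*Step 4: the lower bound.* For a grid, take the feature tensors themselves as the $a_i$, and regard $z$ as a $p\times q$ matrix. For $k=2$, the form $B_\sigma(a(z),\dots,a(z))$ equals $(\operatorname{tr}zz^T)^2$ if the two grid nodes have the same pairing. Otherwise it equals $\operatorname{tr}((zz^T)^2)$.

Each of these two polynomials has nonnegative integer coefficients that sum to $m^2$, so its $L^2(\nu)$ norm is at least $m$. In $\kappa_2$ their weights are nonnegative and sum to $w_2=\prod_e(1+2/D_e)-1\ge2u$. Hence $\|F_2\|_{L^2(\nu)}\ge\varepsilon/8$.

By Gaussian hypercontractivity, the $L^1(\gamma)$ and $L^2(\gamma)$ norms of a polynomial of degree four are comparable, uniformly in $m$. So (14) gives $d_{TV}(X,\gamma)\ge c\varepsilon$ whenever $\varepsilon\le\varepsilon_0$, for an absolute constant $\varepsilon_0>0$.

If $u\le\varepsilon_0<\varepsilon$, remove rows and columns of the grid one at a time until $\varepsilon_0/2\le mu\le\varepsilon_0$. Passing to a marginal does not increase total variation, so the original distance is at least $c$. If $u>\varepsilon_0$, the same conclusion follows from Theorem 1 at a single data point. ∎
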